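\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\calclayout

\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\EE{{\mathbb E}}
\def\RR{{\mathbb R}}
\def\AAA{{\mathbf A}}
\def\DDD{{\mathbf D}}
\def\GGG{{\mathbf G}}
\def\QQQ{{\mathbf Q}}
\def\KK{{\mathcal K}}
\def\Sop{{\mathcal S}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\Vlow{\underline V}
\def\Vtan{\underline V^{\mathrm{tan}}}
\def\Vup{\overline V}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title[A staircase law for piecewise linear lower bounds]{A staircase law for piecewise linear lower bounds in convex optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  This paper determines the best lower bound that a Bellman recursion
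  can deliver when it keeps $m$ affine functions at each of $T$ dates
  and $T$ is large. The setting is optimal stopping of a
  $d$-dimensional diffusion with affine coefficients over a fixed
  period, with a convex Lipschitz payoff and finitely many actions. It
  includes Bermudan options on $d$ Black--Scholes assets. If $k<d$ and
  $T^{k/2}\ll m\ll T^{(k+1)/2}$, the best lower bound converges to the
  value of a different problem, in which only $k$ adaptively chosen
  directions of the Brownian motion act on the state. Tangents on
  suitable grids attain this limit. For the Euclidean norm of a
  Brownian motion started at zero, $m=T^\gamma$ gives the limit
  $\sqrt{\lfloor2\gamma\rfloor}$ for every non-integer
  $2\gamma\in(0,d)$. In the same example, the best upper bounds with
  $m$ vertices have no intermediate steps. They diverge when
  $m\ll T^{d/2}$ and converge to the true value when $m\gg T^{d/2}$.
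\end{abstract}

\maketitle

\section{Introduction}

A convex value function lies above its tangents. One can therefore run
the Bellman recursion while keeping only $m$ tangents at each of the
$T$ dates, and the outcome is a guaranteed lower bound. Extending Hinz
\cite{hinz}, Yee \cite{yee} studies this scheme together with upper
bounds from interpolation, proves convergence results for fixed $T$,
and obtains tight bounds for a Bermudan put. That work also points out
that the grid may vary with the date and that well placed grid points
save time. This paper asks how much such freedom can achieve when the
dates become frequent, and answers the question for stopping problems
with a convex Lipschitz payoff and affine diffusion dynamics in
$\RR^d$. Let $u_k$ be the value of the continuous time problem in
which the driving Brownian motion is projected onto a $k$-dimensional
subspace of the agent's choice, so that $u_d$ is the true value. With
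$m=\lceil T^\gamma\rceil$ and $2\gamma>0$ not an integer, the main
result (Theorem \ref{thmMain}) gives
\[
  \text{best lower bound}\ \longrightarrow\ u_{\min\{\lfloor 2\gamma\rfloor,\,d\}}
  \qquad\text{as } T\to\infty .
\]
Each factor of $\sqrt T$ in the number of tangents recovers one
direction of the noise, and the limit does not move in between. In
dimension two or more, $T^{0.99}$ optimally placed tangents are
asymptotically no better than $T^{0.51}$. The optimum is taken over
all maxima of $m$ affine functions that satisfy the Bellman
inequality, so no rule for adapting the grid can improve on it.

Earlier lower bounds are of three kinds. Gaubert, McEneaney and Qu
\cite{gmq} show that approximating one smooth, strongly convex
function by $m$ affine minorants incurs an error of order
$m^{-2/d}$. That error vanishes for every $\gamma>0$, so it does not
detect the loss studied here, which is created by the recursion. Zhang
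and Sun \cite{zhangsun} show that dual dynamic programming can need
order $(T/\eps)^{d/2-1}$ iterations to reach accuracy $\eps$, using
convex instances with $d\ge3$ that are designed for the given $T$ and
$\eps$. Here the payoff and the diffusion are fixed, and the result
holds for each instance. Finally, Braverman, Garg and Woodruff
\cite{bgw} and Braverman, Garg and Zamir \cite{bgz} prove that
polynomially many memory states are needed to detect a bias of order
$T^{-1/2}$ from $T$ coin tosses, the latter for every bias $T^{-c}$
with $c>1/3$. Affine pieces play the role of memory states, so this is
a one-dimensional relative of the first step of the staircase. None of
these works identifies the value that is reached when the number of
pieces is too small for convergence.

The proofs borrow several ideas. The comparison functions are built by
Krylov's method of shaking the coefficients \cite{krylov2000}. Sliding
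them over a set of shifts of positive volume follows the
Aleksandrov--Bakelman--Pucci argument \cite[Chapter 3]{cc}. The link
between affine pieces and decision rules is familiar from partially
observed problems \cite{ss}, and grids of conditional means appear in
recursive quantization \cite{pagessagna}. The potential used for upper
bounds is a multidimensional form of the spread in \cite{overhang}.
The new step is to let the shift absorb noise. When
$m\ll T^{(k+1)/2}$, a maximum of $m$ affine functions is flat in $d-k$
directions around most points, on the scale of one time step. Moving
the shift in those directions gains nothing on average, and only $k$
directions are left to act on the comparison function.

Section \ref{secMDP} sets up the decision problem and the values
$u_k$, and Section \ref{secApprox} describes the approximations.
Section \ref{secLower} proves the ceiling on lower bounds. Section
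\ref{secConv} constructs grids that reach it and deduces the main
theorem. Section \ref{secUpper} treats upper bounds for Brownian
dynamics, Section \ref{secDemo} works through three examples, and
Section \ref{secConc} states what remains open.

\section{Markov decision process}\label{secMDP}

Let $B$ be a standard Brownian motion in $\RR^d$ on $[0,1]$, with its
augmented filtration $(\mathcal F_s)$. The dates are $t=0,\dots,T$ and
the time step is $\Delta=1/T$. The disturbances are
$W_{t+1}=(B_{(t+1)\Delta}-B_{t\Delta})/\sqrt\Delta$, and $W$ denotes a
generic standard normal vector. The state starts at $Z_0=z_0\in\RR^d$.
At date $t$ the agent either stops and collects
\[
  r_t(Z_t)=e^{-\kappa t\Delta}g(Z_t),
\]
or picks an action $a$ from a finite set $\AAA$ and moves to
$Z_{t+1}=f^a(W_{t+1},Z_t)$. Stopping is compulsory at date $T$. The
next two assumptions hold throughout, with $|\cdot|$ the Euclidean
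norm.

\begin{assumption}\label{assPayoff}
  The payoff $g:\RR^d\to\RR$ is convex and Lipschitz continuous with
  constant $L$, and $\kappa\ge0$.
\end{assumption}

\begin{assumption}\label{assDyn}
  The transition functions have the form
  \[
    f^a(w,z)=z+\Delta b^a(z)+\sqrt\Delta\,\sigma^a(z)w+R^a(w,z),
  \]
  where $b^a:\RR^d\to\RR^d$ and $\sigma^a:\RR^d\to\RR^{d\times d}$ are
  affine and do not depend on $T$. The remainder $R^a$ is Borel in $w$
  and affine in $z$. For some $C_0$ independent of $T$,
  \[
    |\EE R^a(W,z)|\le C_0\Delta^{3/2}(1+|z|),\qquad
    (\EE|R^a(W,z)|^2)^{1/2}\le C_0\Delta(1+|z|).
  \]
\end{assumption}

Euler steps have $R^a=0$. Expanding the exponential shows that exact
Black--Scholes steps also qualify, with
$\sigma(z)=\operatorname{diag}(z)\Sigma$ for a volatility matrix
$\Sigma$. In that model the usual formula defines $f$ on all of
$\RR^d$. Below, $C$ and $c$ denote positive constants that depend only
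on $d,z_0,g,\kappa,C_0$ and the coefficients. Their values may change
from line to line.

With $\KK^av(z)=\EE v(f^a(W,z))$, the value functions satisfy
\[
  v^*_T=r_T,\qquad v_t^*=\max\Big\{r_t,\ \max_{a\in\AAA}\KK^av^*_{t+1}\Big\}.
\]
Assumption \ref{assDyn} gives
$\EE[1+|f^a(W,z)|^2]\le(1+C\Delta)(1+|z|^2)$. Backward induction with
the function $(1+|z|^2)^{1/2}$ then yields
\begin{equation}\label{growth}
  v^*_t(z)\le C(1+|z|).
\end{equation}

\subsection{Problems of reduced rank}

Let $\QQQ_k$ be the set of orthogonal projections of rank $k$ on
$\RR^d$.

\begin{defn}
  For $k=0,\dots,d$, let $u_k=\sup\EE[e^{-\kappa\tau}g(X_\tau)]$, where
  \begin{equation}\label{sde}
    dX_s=b^{a_s}(X_s)\,ds+\sigma^{a_s}(X_s)Q_s\,dB_s,\qquad X_0=z_0.
  \end{equation}
  The supremum is over stopping times $\tau\le1$ and progressively
  measurable controls $(a_s,Q_s)$ with values in $\AAA\times\QQQ_k$.
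\end{defn}

Thus $u_0$ is the value without noise and $u_d$ is the value of the
original problem in continuous time. Controls of this kind are used in
\cite{sonertouzi} to represent geometric flows. The second order term
of the associated Bellman equation is half the sum of the $k$ largest
eigenvalues of $\sigma^\top D^2u\,\sigma$. For $\sigma=I$ that sum is
known as the truncated Laplacian \cite{bgi}. The equation will not be
needed.

For a shift $x\in\RR^d$, define the projected step
\[
  F^{a,Q,x}(w,z)=z+\Delta b^a(z+x)+\sqrt\Delta\,\sigma^a(z+x)Qw .
\]
The following estimates are standard.

\begin{lemma}\label{lemStable}
  Let $X$ solve \eqref{sde}.
  \begin{itemize}
  \item[(i)] $\EE\sup_s|X_s|^2\le C$. If a sequence of controls
    converges in measure on $[0,1]\times\Omega$, the solutions
    converge in the norm $(\EE\sup_s|\cdot|^2)^{1/2}$.
  \item[(ii)] Suppose the control equals $(a_t,Q_t)$ on
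    $[t\Delta,(t+1)\Delta)$. Let $x_t$ be
    $\mathcal F_{t\Delta}$-measurable with $|x_t|\le\eps\le2$, and let
    $Y_0=z_0$ and $Y_{t+1}=F^{a_t,Q_t,x_t}(W_{t+1},Y_t)$. Then
    \[
      \EE\max_t|Y_t-X_{t\Delta}|^2\le C(\eps^2+\Delta).
    \]
    If all $Q_t=I$, then also
    $\EE\max_t|Z_t-X_{t\Delta}|^2\le C\Delta$.
  \end{itemize}
\end{lemma}
\begin{proof}
  The inequalities of Doob and Gronwall give the moment bound. They
  also bound $\EE\sup_s|X'_s-X_s|^2$, for a second control $(a',Q')$,
  by
  \[
    C\,\EE\int_0^1\big(|b^{a'_s}(X_s)-b^{a_s}(X_s)|^2
    +\|\sigma^{a'_s}(X_s)Q'_s-\sigma^{a_s}(X_s)Q_s\|^2\big)\,ds ,
  \]
  so (i) follows by dominated convergence. For (ii), put
  $\delta_t^2=\EE\max_{t'\le t}|Y_{t'}-X_{t'\Delta}|^2$. Within one
  step $\EE|X_s-X_{t\Delta}|^2\le C\Delta$. The increment of
  $Y_t-X_{t\Delta}$ is therefore a predictable term of $L^2$ norm at
  most $C\Delta(\delta_t+\eps+\sqrt\Delta)$ plus a martingale
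  difference of $L^2$ norm at most
  $C\sqrt\Delta(\delta_t+\eps+\sqrt\Delta)$. Doob's inequality gives
  $\delta_t^2\le C\Delta\sum_{t'<t}(\delta_{t'}^2+\eps^2+\Delta)$, and
  Gronwall's inequality gives the claim. By Assumption \ref{assDyn},
  the same increment bounds hold for $Z_t-X_{t\Delta}$ with $\eps=0$.
\end{proof}

\section{Approximation}\label{secApprox}

The lower bounding scheme of \cite[Sections 5 and 7.2]{yee} has two
ingredients. The first is local averaging. For a finite partition
$\Pi$ of $\RR^d$ into Borel sets of positive measure, let $\Pi(w)$ be
the component containing $w$ and put
\[
  f^a_\Pi(w,z)=\EE[f^a(W,z)\mid W\in\Pi(w)],\qquad
  \KK^a_\Pi v(z)=\EE v(f^a_\Pi(W,z)).
\]
If $v$ is convex, then $\KK^a_\Pi v$ is convex, and
$\KK^a_\Pi v\le\KK^av$ by Jensen's inequality. The second is the
operator $\Sop_{\GGG}$, which takes one tangent of a convex function
at each point of a finite grid $\GGG$ and returns their maximum. Given
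grids $\GGG_0,\dots,\GGG_T$, the tangent scheme is
\begin{equation}\label{scheme}
  \hat v_T=\Sop_{\GGG_T}r_T,\qquad
  \hat v_t=\max\Big\{\Sop_{\GGG_t}r_t,\ \max_{a\in\AAA}\Sop_{\GGG_t}\KK^a_\Pi\hat v_{t+1}\Big\}.
\end{equation}
Let $\Vtan(m,T)$ be the supremum of $\hat v_0(z_0)$ over all
partitions, all grids with at most $m$ points each, and all choices of
tangents. The ceiling in the next section applies to a larger class.

\begin{defn}
  A lower bounding sequence of size $m$ consists of functions
  $v_0,\dots,v_T$ on $\RR^d$, each a maximum of at most $m$ affine
  functions, such that
  \begin{equation}\label{sub}
    v_T\le r_T,\qquad v_t\le\max\Big\{r_t,\ \max_{a\in\AAA}\KK^av_{t+1}\Big\}\quad(t<T).
  \end{equation}
  Let $\Vlow(m,T)$ be the supremum of $v_0(z_0)$ over these sequences.
\end{defn}

Every such sequence has $v_t\le v_t^*$. Its affine functions may be
chosen with full knowledge of the problem and unlimited computation.
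The scheme \eqref{scheme} produces such a sequence, so
\begin{equation}\label{compare}
  \Vtan(m,T)\le\Vlow\big((|\AAA|+1)m,\,T\big)\le v_0^*(z_0).
\end{equation}

\section{Lower bounds}\label{secLower}

Fix $0\le k<d$ and $0<\eps\le1$, and let $\DDD$ be the closed ball of
radius $\eps$ about the origin.

\subsection{Flat directions}

The first lemma says that a function with few affine pieces has $d-k$
flat directions at most points. Its proof uses John's theorem
\cite{john}: every convex body $\Gamma\subset\RR^d$ satisfies
$x_0+\mathcal E\subseteq\Gamma\subseteq x_0+d\mathcal E$ for some
point $x_0$ and some ellipsoid $\mathcal E$ centred at zero.

\begin{lemma}\label{lemFlat}
  Let $U$ be a maximum of at most $m$ affine functions. There is a
  Borel function $\rho:\DDD\to[0,\infty)$ with the following
  properties.
  \begin{itemize}
  \item[(i)] For each $x\in\DDD$ there is a subspace $H$ of dimension
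    $d-k$ such that $U$ is affine on
    $\{x+\eta:\eta\in H,\ |\eta|\le\rho(x)\}$.
  \item[(ii)] For all $s>0$,
    \[
      \frac{\vol\{x\in\DDD:\rho(x)<s\}}{\vol\DDD}\le d^{d+1}\,m^{1/(k+1)}\,\frac s\eps .
    \]
  \end{itemize}
\end{lemma}
\begin{proof}
  Up to a null set, $\DDD$ is the union of at most $m$ convex bodies
  with disjoint interiors, on each of which $U$ is affine. Put
  $\rho=0$ outside their interiors. Let $\Gamma$ be one of them, with
  $x_0$ and $\mathcal E$ as in John's theorem. Denote the semi-axes of
  $\mathcal E$ by $s_1\le\dots\le s_d\le\eps$. Then
  \begin{equation}\label{share}
    \mu_\Gamma:=\frac{\vol\Gamma}{\vol\DDD}\le d^d\Big(\frac{s_{k+1}}\eps\Big)^{k+1}.
  \end{equation}
  Let $H$ be spanned by the $d-k$ longest axes, and let
  $\lambda(y)=\inf\{l>0:y\in l(\Gamma-x_0)\}$. In the interior of
  $\Gamma$ set
  \[
    \rho(x)=\big(1-\lambda(x-x_0)\big)\,s_{k+1}.
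  \]
  The function $\lambda$ is subadditive, and
  $\lambda(\eta)\le|\eta|/s_{k+1}$ for $\eta\in H$. The disc in (i)
  therefore lies in $\Gamma$.

  By scaling, the proportion of $\Gamma$ on which $\rho<s$ is
  $1-\max\{1-s/s_{k+1},0\}^d\le ds/s_{k+1}$. By \eqref{share}, this is
  at most $d^{d+1}(s/\eps)\mu_\Gamma^{-1/(k+1)}$. Multiply by
  $\mu_\Gamma$ and sum. Since $\sum_\Gamma\mu_\Gamma=1$, H\"older's
  inequality gives $\sum_\Gamma\mu_\Gamma^{k/(k+1)}\le m^{1/(k+1)}$,
  which proves (ii).
\end{proof}

\subsection{Comparison functions}

The next lemma provides smooth functions that dominate the rank $k$
problem even when its coefficients are shifted.

\begin{lemma}\label{lemPhi}
  There are smooth functions $\varphi_0,\dots,\varphi_T$ on $\RR^d$
  such that, for all $z$:
  \begin{itemize}
  \item[(a)] $\varphi_t(z)\ge r_t(z)+\eps|z|^2$;
  \item[(b)] $|\nabla\varphi_t(z)|\le C(1+\eps|z|)$ and
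    $\|D^2\varphi_t(z)\|\le C/\eps$;
  \item[(c)] $\EE\varphi_{t+1}(F^{a,Q,x}(W,z))\le\varphi_t(z)$ for
    $t<T$, $a\in\AAA$, $Q\in\QQQ_k$ and $x\in\DDD$;
  \item[(d)] $\varphi_0(z_0)\le u_k+C(\eps+\sqrt\Delta)$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Put $\psi_T=r_T$ and
  \[
    \psi_t(z)=\max\Big\{r_t(z),\ \sup_{a\in\AAA,\ Q\in\QQQ_k,\ |x|\le2\eps}
    \EE\psi_{t+1}(F^{a,Q,x}(W,z))\Big\}.
  \]
  Since $W$ is centred, there is a constant $C_1$ such that each of
  these maps $F$ satisfies
  \begin{align}
    \EE|F(W,z)-F(W,z')|^2&\le(1+C_1\Delta)|z-z'|^2,\label{lip}\\
    \EE[1+|F(W,z)|^2]&\le(1+C_1\Delta)(1+|z|^2).\label{lyap}
  \end{align}
  By \eqref{lip}, every $\psi_t$ is Lipschitz continuous with constant
  $e^{C_1/2}L$. The supremum may be restricted to a countable dense
  set, so nearly optimal Borel decision rules exist. Hence
  $\psi_0(z_0)$ is approached by payoffs $\EE r_\tau(Y_\tau)$, with
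  $Y$ as in Lemma \ref{lemStable}(ii) and $\tau$ a stopping date. That
  lemma gives $\psi_0(z_0)\le u_k+C(\eps+\sqrt\Delta)$.

  Let $\chi$ be a fixed smooth even probability density supported in
  the unit ball, put $\chi_\eps(y)=\eps^{-d}\chi(y/\eps)$, and define
  \[
    \varphi_t(z)=\int\psi_t(z-y)\chi_\eps(y)\,dy+\eps(1+C_1\Delta)^{T-t}(1+|z|^2).
  \]
  Property (a) follows from $\psi_t\ge r_t$ and Jensen's inequality.
  Properties (b) and (d) follow from the Lipschitz bound and the
  estimate for $\psi_0(z_0)$. For (c), observe that
  \[
    F^{a,Q,x}(w,z)-y=F^{a,Q,x+y}(w,z-y).
  \]
  So $\EE\psi_{t+1}(F^{a,Q,x}(W,z)-y)\le\psi_t(z-y)$ for $x,y\in\DDD$.
  Integrate against $\chi_\eps$, and use \eqref{lyap} for the
  quadratic term.
\end{proof}

\subsection{The ceiling}

\begin{theorem}\label{thmCeiling}
  Under Assumptions \ref{assPayoff} and \ref{assDyn}, for $0\le k<d$
  and all $m,T\ge1$,
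  \[
    \Vlow(m,T)\le u_k+C\Big(\frac m{T^{(k+1)/2}}\Big)^{\frac1{6(k+1)}}.
  \]
\end{theorem}
\begin{proof}
  Put $\theta=m^{1/(k+1)}\sqrt\Delta$, so that the claimed error is
  $C\theta^{1/6}$. If $\theta>1$, the claim follows from
  \eqref{growth} and $u_k\ge g(z_0)$. Suppose $\theta\le1$. Let
  $(v_t)$ be a lower bounding sequence of size $m$ and define
  \[
    U_t(x)=\max_{z\in\RR^d}\{v_t(z+x)-\varphi_t(z)\}.
  \]
  The maximum is attained by Lemma \ref{lemPhi}(a). If
  $v_t(z)=\max_j\{p_j\cdot z+\alpha_j\}$, then
  \[
    U_t(x)=\max_j\Big\{p_j\cdot x+\alpha_j+\max_z\big(p_j\cdot z-\varphi_t(z)\big)\Big\}.
  \]
  So $U_t$ is also a maximum of at most $m$ affine functions. Let
  $\rho_t$ be the function that Lemma \ref{lemFlat} assigns to it.
  Note that $U_T\le L\eps$ on $\DDD$. The rest of the proof has three
  steps.

  1) Fix $t<T$ and $x\in\DDD$ with $U_t(x)>L\eps$. Let $z$ attain the
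  maximum in $U_t(x)$ and put $y=z+x$. By \eqref{growth} and (a),
  $0<C(1+|z|)-\eps|z|^2$, so
  \begin{equation}\label{local}
    |z|+|y|\le C/\eps .
  \end{equation}
  Also $v_t(y)>r_t(z)+L\eps\ge r_t(y)$. By \eqref{sub}, there is an
  action $a$ with $v_t(y)\le\KK^av_{t+1}(y)$.

  Let $H$ be the flat subspace of $U_{t+1}$ at $x$. The subspace
  $\{w:\sigma^a(y)w\in H\}$ has dimension at least $d-k$. Choose
  $Q\in\QQQ_k$ whose kernel lies in it, and put
  \[
    \zeta=\sqrt\Delta\,\sigma^a(y)(I-Q)W,\qquad
    \eta=\zeta\,\one\{|\zeta|\le\rho_{t+1}(x)\}.
  \]
  Both $\eta$ and $\zeta-\eta$ take values in $H$, are centred by
  symmetry, and are independent of $QW$. Lemma \ref{lemFlat}(i) gives
  \begin{equation}\label{absorb}
    \EE U_{t+1}(x+\eta)=U_{t+1}(x).
  \end{equation}
  With $Y=F^{a,Q,x}(W,z)+\zeta-\eta$ and $R=R^a(W,y)$, the next state
  splits as
  \[
    f^a(W,y)=(x+\eta)+(Y+R).
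  \]
  By the definition of $U_{t+1}$,
  $v_{t+1}(f^a(W,y))\le U_{t+1}(x+\eta)+\varphi_{t+1}(Y+R)$. Taking
  expectations and using \eqref{absorb} yields
  \begin{equation}\label{onestep}
    U_t(x)\le U_{t+1}(x)+\EE\varphi_{t+1}(Y+R)-\varphi_t(z).
  \end{equation}

  2) Expand $\varphi_{t+1}(Y)$ about $F^{a,Q,x}(W,z)$, which is a
  function of $QW$. The linear term has mean zero, so (b) and (c) give
  \[
    \EE\varphi_{t+1}(Y)\le\varphi_t(z)+\frac C\eps\,\EE|\zeta-\eta|^2 .
  \]
  By \eqref{local}, $|\nabla\varphi_{t+1}(z)|\le C$ and
  $|\EE R|\le C\Delta^{3/2}/\eps$. The $L^2$ norms of $Y-z$ and $R$
  are at most $C\sqrt\Delta/\eps$ and $C\Delta/\eps$. Therefore
  \[
    \EE[\varphi_{t+1}(Y+R)-\varphi_{t+1}(Y)]
    \le\nabla\varphi_{t+1}(z)\cdot\EE R+\frac C\eps\,\EE\big[|Y-z||R|+|R|^2\big]
    \le\frac{C\Delta^{3/2}}{\eps^3}.
  \]
  Finally, \eqref{local} gives $|\zeta|\le C_2\sqrt\Delta|W|/\eps$ for
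  a constant $C_2$. Thus \eqref{onestep} becomes
  $U_t(x)\le U_{t+1}(x)+\omega_t(x)$, where
  \[
    \omega_t(x)=\frac{C\Delta}{\eps^3}\Big(\sqrt\Delta
    +\EE\big[|W|^2\,\one\{\rho_{t+1}(x)<C_2\sqrt\Delta|W|/\eps\}\big]\Big).
  \]
  The function $\omega_t$ is defined on all of $\DDD$ and does not
  involve $z$, $a$ or $Q$.

  3) For every $x\in\DDD$, either $U_t(x)\le L\eps$ or
  $U_t(x)\le U_{t+1}(x)+\omega_t(x)$. Backward induction gives
  $U_0\le L\eps+\sum_{t<T}\omega_t$ on $\DDD$. By Fubini's theorem and
  Lemma \ref{lemFlat}(ii), the average of $\omega_t$ over $\DDD$ is at
  most
  \[
    \frac{C\Delta}{\eps^3}\Big(\sqrt\Delta+\frac{m^{1/(k+1)}\sqrt\Delta}{\eps^2}\,\EE|W|^3\Big)
    \le\frac{C\Delta\theta}{\eps^5}.
  \]
  Since $U_0$ is convex, $U_0(0)$ is at most the average of $U_0$ over
  $\DDD$. Together with (d), this gives
  \[
    v_0(z_0)\le\varphi_0(z_0)+U_0(0)\le u_k+C\big(\eps+\sqrt\Delta+\theta\eps^{-5}\big).
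  \]
  Take $\eps=\theta^{1/6}$ and note that $\sqrt\Delta\le\theta$.
\end{proof}

Spreading the pieces unevenly over the dates does not help. If $v_t$
has $m_t$ pieces, the last step involves only the mean of
$m_t^{1/(k+1)}$ over $t=1,\dots,T$. By concavity, the theorem then
holds with $m$ equal to the mean of $m_1,\dots,m_T$.

\section{Convergence}\label{secConv}

This section shows that the tangent scheme approaches $u_k$ with order
$T^{k/2}$ grid points. The grids come from decision rules that see the
disturbances but remember little about them.

\subsection{Grids from finite memory rules}

A rule with $m$ states has a memory $J_t$ that takes at most $m$
values at each date, with $J_0$ fixed. Each value at each date carries
a label, which is either an action or an affine function $\ell\le g$.
All labels at date $T$ are of the second kind. If the label is an
action $a$, then
\[
  Z_{t+1}=f^a(W_{t+1},Z_t),\qquad J_{t+1}=\Phi_t(J_t,W_{t+1},\xi_{t+1}).
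\]
Here $\Phi_t$ is a Borel map, and the random variables $\xi_t$ are
independent of each other and of $B$. At the first date $\tau$ whose
label is an affine function $\ell$, the rule stops. Its payoff is
$\EE[e^{-\kappa\tau\Delta}\ell(Z_\tau)]$.

\begin{lemma}\label{lemRule}
  The payoff of a rule with $m$ states is at most $\Vtan(m,T)$.
\end{lemma}
\begin{proof}
  Fix a partition $\Pi$. Keep the memory process, and let $\hat Z$ be
  the state obtained with $f^a_\Pi$ in place of $f^a$. Let $\GGG_t$
  consist of the points
  \[
    z_{t,j}=\EE[\hat Z_t\mid\tau\ge t,\ J_t=j]
  \]
  for which the condition has positive probability. If there are none,
  take any one point. On these grids, the functions $\hat v_t$ of
  \eqref{scheme} are convex. At each point of $\GGG_t$ they are at
  least $r_t$ and, for $t<T$, at least every $\KK^a_\Pi\hat v_{t+1}$.

  Put $M_t=\EE[\hat v_t(z_{t,J_t});\tau\ge t]$ and $M_{T+1}=0$. The
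  event $\{\tau=t\}$ contributes at least
  $\EE[e^{-\kappa t\Delta}\ell(\hat Z_t);\tau=t]$ to $M_t$, because
  $\ell\le g$ is affine and determined by $J_t$. The event
  $\{\tau>t\}$ contributes at least
  \begin{equation}\label{cont}
    \EE\big[\hat v_{t+1}\big(f^a_\Pi(W_{t+1},z_{t,J_t})\big);\ \tau>t\big],
  \end{equation}
  where $a$ is the label of $J_t$. Since $f^a_\Pi$ is affine in $z$,
  the argument of $\hat v_{t+1}$ is the conditional mean of
  $\hat Z_{t+1}$ given $\tau>t$ and $(J_t,W_{t+1},\xi_{t+1})$. This
  triple determines $J_{t+1}$, so \eqref{cont} is at least $M_{t+1}$
  by Jensen's inequality. Summing over $t$ gives
  \[
    \hat v_0(z_0)=M_0\ge\EE[e^{-\kappa\tau\Delta}\ell(\hat Z_\tau)].
  \]
  Now let $\Pi$ run through refining partitions that generate the
  Borel sets. The coefficients of the affine map $f^a_\Pi(W,\cdot)$
  converge in $L^1$ to those of $f^a(W,\cdot)$. As $W_{t+1}$ is
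  independent of the past, induction shows that $\hat Z_t\to Z_t$ in
  $L^1$ on $\{\tau\ge t\}$. The right side therefore tends to the
  payoff of the rule.
\end{proof}

\subsection{Tracking $k$ directions}

A simple strategy for the rank $k$ problem uses an integer $N$ and a
finite partition of $\RR^d$ into cells with Lebesgue null boundaries.
Write $\beta_i=B_{i/N}-B_{(i-1)/N}$. At time $i/N$ the strategy makes
a decision that depends only on the cells containing
$\beta_1,\dots,\beta_i$. It either selects
$(a,Q)\in\AAA\times\QQQ_k$ for the next interval, or stops and
collects $e^{-\kappa i/N}\ell(X_{i/N})$ for a selected affine function
$\ell\le g$. It stops at time $1$ at the latest.

\begin{lemma}\label{lemSimple}
  For every $\delta>0$, some simple strategy has expected payoff at
  least $u_k-\delta$.
\end{lemma}
\begin{proof}
  Start from a nearly optimal control and stopping time. Each change
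  below costs arbitrarily little. First round $\tau$ up to a fine
  dyadic grid, using path continuity and Lemma \ref{lemStable}(i).
  Next, $g$ is an increasing limit of finite maxima of affine
  minorants. So $g(X_\tau)$ can be replaced by $\ell(X_\tau)$, where
  $\ell\le g$ is $\mathcal F_\tau$-measurable and takes finitely many
  values. A progressively measurable process with values in a compact
  metric space is a limit in measure of adapted step processes with
  finitely many values, which may be taken on dyadic grids (see
  \cite[Section 3.2]{krylovbook}). By Lemma \ref{lemStable}(i), the
  control can be replaced by such a process.

  There are now finitely many decision times and finitely many
  possible decisions. By martingale convergence, each decision agrees,
  outside an event of small probability, with a Borel function of the
  past increments of $B$ on a finer dyadic grid. In the same sense,
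  that function agrees with a function of the cells of these
  increments, for a fine enough finite partition into boxes. Use these
  functions as decisions, and keep the current $(a,Q)$ at the added
  grid times. The collected payoff changes only on an event of small
  probability. It is uniformly bounded in $L^2$, so its mean changes
  little.
\end{proof}

\begin{theorem}\label{thmReach}
  Under Assumptions \ref{assPayoff} and \ref{assDyn}, for
  $0\le k\le d$ and $\delta>0$ there are $\Lambda$ and $T_0$ such that
  \[
    \Vtan(m,T)\ge u_k-\delta\qquad\text{whenever } T\ge T_0\text{ and } m\ge\Lambda T^{k/2}.
  \]
\end{theorem}
\begin{proof}
  Fix a simple strategy with expected payoff $u\ge u_k-\delta/2$.
  After it stops, continue with a fixed pair $(a,Q)$, so that all
  processes are defined on $[0,1]$.

  1) The same payoff can be earned in the original diffusion while
  observing only $Q\,dB$. Let $B'$ be an independent Brownian motion
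  with increments $\beta'_i$. Define, interval by interval,
  \[
    d\tilde B=Q\,dB+(I-Q)\,dB',\qquad dB^\perp=(I-Q)\,dB+Q\,dB',
  \]
  where the decisions are obtained by feeding the increments
  $\tilde\beta_i$ of $\tilde B$ to the strategy. This transformation
  of $(dB,dB')$ is orthogonal and adapted. By L\'evy's
  characterization, $\tilde B$ and $B^\perp$ are independent Brownian
  motions. Moreover, $dB=Q\,d\tilde B+(I-Q)\,dB^\perp$.

  Let $\tilde X$ solve \eqref{sde} driven by $\tilde B$, and let
  $d\bar Z=b^a(\bar Z)\,ds+\sigma^a(\bar Z)\,dB$ with $\bar Z_0=z_0$.
  Consider Euler schemes on a grid containing the times $i/N$, and
  condition on the whole path of $\tilde B$. The decisions are then
  known, the terms containing increments of $B^\perp$ have mean zero,
  and the coefficients are affine. By induction, the conditional mean
  of the scheme for $\bar Z$ is the scheme for $\tilde X$. Passing to
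  the limit in $L^2$ gives
  $\EE[\bar Z_{i/N}\mid\tilde B]=\tilde X_{i/N}$. Hence
  \begin{equation}\label{filter}
    \EE[e^{-\kappa\tau}\ell(\bar Z_\tau)]=\EE[e^{-\kappa\tau}\ell(\tilde X_\tau)]=u .
  \end{equation}

  2) Now imitate this with finite memory. Let $0<h<1$, $T\ge N$ and
  $t_i=\lfloor iT/N\rfloor$. The memory holds a list of cells and a
  counter. At date $t_i$ the list contains $i$ cells, and the rule
  takes the decision that the strategy assigns to them. If this is
  $(a,Q)$, the rule uses action $a$ until date $t_{i+1}$ and starts
  the counter at zero in the range of $Q$.

  Fix an orthonormal basis of that range. At each step the rule rounds
  the $k$ coordinates of $QW_{t+1}$ to the nearest multiples of $h$,
  multiplies by $\sqrt\Delta$, and adds the result to the counter. The
  addition is skipped if a coordinate would leave $[-1/h,1/h]$. At
  date $t_{i+1}$ the rule appends to its list the cell containing
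  \[
    \text{counter}+(I-Q)\beta'_{i+1}.
  \]
  Here $\beta'_{i+1}$ serves as the random variable $\xi_{t_{i+1}}$
  and is never stored. If the partition has $n$ cells, the number of
  states is at most
  \begin{equation}\label{count}
    n^N\big(2\sqrt T/h^2+1\big)^k\le n^N(3/h^2)^k\,T^{k/2}.
  \end{equation}

  3) Let $h\to0$ and $T\to\infty$ jointly, in any manner. Fix an
  interval and one of the finitely many projections $Q$ in use. The
  rounding errors are independent and centred by symmetry, so their
  total contribution has second moment at most $kh^2/4$. By
  Kolmogorov's maximal inequality, the probability that an addition is
  skipped is $O(h^2)$. The final counter thus converges in probability
  to $Q\beta_{i+1}$. Each $\tilde\beta_i$ is nondegenerate Gaussian
  and almost surely avoids the cell boundaries. By induction on $i$,
  the rule makes the same decisions as in step 1 with probability
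  tending to one.

  There are finitely many sequences of actions for the $N$ intervals.
  For each fixed sequence, Lemma \ref{lemStable} and
  $t_i\Delta\to i/N$ show that $Z_{t_i}$ converges in $L^2$ to the
  corresponding diffusion at time $i/N$. The amount collected by the
  rule is therefore bounded in $L^2$ and converges in probability to
  $e^{-\kappa\tau}\ell(\bar Z_\tau)$. By \eqref{filter}, its mean
  tends to $u$.

  Consequently there are $h$ and $T_0$ such that the payoff is at
  least $u_k-\delta$ for all $T\ge T_0$. Lemma \ref{lemRule} and
  \eqref{count} finish the proof.
\end{proof}

\subsection{The staircase}

\begin{theorem}\label{thmMain}
  Let Assumptions \ref{assPayoff} and \ref{assDyn} hold and let
  $0\le k\le d$.
  \begin{itemize}
  \item[(i)] Suppose $m_T/T^{k/2}\to\infty$ and, if $k<d$, also
    $m_T/T^{(k+1)/2}\to0$. Then
    \[
      \lim_{T\to\infty}\Vlow(m_T,T)=\lim_{T\to\infty}\Vtan(m_T,T)=u_k .
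    \]
  \item[(ii)] Suppose $k\ge1$ and $u_{k-1}<u<u_k$. For large $T$, the
    least $m$ with $\Vlow(m,T)\ge u$ lies between two fixed positive
    multiples of $T^{k/2}$. The same holds for $\Vtan$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Put $A=|\AAA|+1$. By \eqref{compare}, both $\Vlow(m,T)$ and
  $\Vtan(m,T)$ are at most $\Vlow(Am,T)$. For $m\ge A$, both are at
  least $\Vtan(\lfloor m/A\rfloor,T)$. In (i), the lower limit is
  therefore at least $u_k$ by Theorem \ref{thmReach}. For $k<d$, the
  upper limit is at most $u_k$ by Theorem \ref{thmCeiling}. For $k=d$,
  use $v_0^*(z_0)\le u_d+C\sqrt\Delta$, which follows from Lemma
  \ref{lemStable}(ii). For (ii), apply Theorem \ref{thmCeiling} with
  $k-1$ in place of $k$, and Theorem \ref{thmReach} with
  $\delta=u_k-u$.
\end{proof}

Since $\Vlow$ is non-decreasing in $m$, part (i) also shows that
$u_0\le u_1\le\dots\le u_d$. Section \ref{secDemo} gives an example in
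which all these inequalities are strict.

\section{Upper bounds}\label{secUpper}

The upper bounds in \cite{yee} interpolate values on a grid, so their
size is measured by vertices. A vertex of a finite maximum of affine
functions is a point where its subdifferential has non-empty interior.
Let $\Vup(m,T)$ be the infimum of $v_0(z_0)$ over sequences of such
functions that have at most $m$ vertices each and satisfy \eqref{sub}
with both inequalities reversed. This section is restricted to the
following case.

\begin{assumption}\label{assBM}
  There is one action, $f(w,z)=z+\sqrt\Delta\,w$ and $\kappa=0$. The
  set of slopes of affine minorants of $g$ has non-empty interior.
\end{assumption}

Here $\KK v\ge v$ for convex $v$, and $v_0^*(z_0)=u_d=\EE g(z_0+W)$
for every $T$.

\begin{theorem}\label{thmUpper}
  Under Assumptions \ref{assPayoff} and \ref{assBM},
  \[
    \Vup(m,T)\ge c\sqrt T\,m^{-1/d}-C .
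  \]
  In particular, $\Vup(m_T,T)\to\infty$ if $m_T/T^{d/2}\to0$. If
  instead $m_T/T^{d/2}\to\infty$, then $\Vup(m_T,T)\to u_d$.
\end{theorem}
\begin{proof}
  1) Write $v^\circ(p)=\inf_z\{v(z)-p\cdot z\}$, and let $\DDD'$ be a
  closed ball in the interior of $\{g^\circ>-\infty\}$. Fix an
  admissible sequence and put $v=v_{t+1}$. Since $v\ge g$, the concave
  polyhedral function $v^\circ$ is finite on $\DDD'$. Its regions of
  linearity divide $\DDD'$ into at most $m$ convex bodies
  $\Gamma=\partial v(z)\cap\DDD'$, where $z$ runs through vertices of
  $v$.

  If $p\pm q\in\Gamma$, then
  $v(y)-p\cdot y\ge v^\circ(p)+|q\cdot(y-z)|$ for all $y$. Replace $y$
  by $y+\sqrt\Delta W$ and take expectations. By the symmetry of $W$,
  \[
    (\KK v)^\circ(p)\ge v^\circ(p)+|q|\sqrt{2\Delta/\pi}.
  \]
  Let $p',p''$ be the ends of a diameter of $\Gamma$ and put
  $q=(p'-p'')/4$. Then $p\pm q\in\Gamma$ for all
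  $p\in\frac12\Gamma+(p'+p'')/4$, a subset of $\Gamma$ of volume
  $2^{-d}\vol\Gamma$. Elsewhere use $\KK v\ge v$. Since
  $v_t\ge\KK v$ and $\diam\Gamma\ge c(\vol\Gamma)^{1/d}$,
  \[
    \int_{\DDD'}(v_t^\circ-v_{t+1}^\circ)\,dp
    \ge c\sqrt\Delta\sum_\Gamma(\vol\Gamma)^{1+1/d}\ge c\sqrt\Delta\,m^{-1/d}.
  \]
  Sum over $t$, and use $v_T^\circ\ge g^\circ$ and
  $v_0^\circ(p)\le v_0(z_0)-p\cdot z_0$. This proves the inequality.

  2) Clearly $\Vup\ge u_d$. Fix $\delta\in(0,1)$ and $L'=L+1$. Put
  $\bar g(z)=\max\{g(z),L'\|z\|_1-\alpha\}$, with $\alpha$ so large
  that $\EE\bar g(z_0+W)\le u_d+\delta$. Define
  \[
    \phi_t(z)=\EE\bar g\big(z+\sqrt{1-t\Delta+\delta}\,W\big).
  \]
  These convex functions satisfy $\phi_t\ge g$,
  $\phi_t=\KK\phi_{t+1}$ and $\phi_0(z_0)\le u_d+C\delta$. The
  derivative $\partial_i\bar g$ is bounded by $L'$ in absolute value,
  and equals $L'\operatorname{sign}z_i$ once $|z_i|$ exceeds a fixed
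  number. Hence $\partial_i\phi_t\to\pm L'$ as $z_i\to\pm\infty$.
  Differentiating the Gaussian kernel also gives
  $\partial_i^2\phi_t(z)\le Me^{-|z_i|}$, with $M$ independent of $t$
  and $T$.

  Take the nodes $\pm2\log(N/j)$ for $j=1,\dots,N$. In one coordinate,
  interpolate linearly between the nodes and continue with slopes
  $\pm L'$ beyond them. The interval whose inner end is $2\log(N/j)$,
  $j\ge2$, has length at most $4/j$, and $e^{-|z_i|}\le(j/N)^2$ on it.
  The interpolation error for $\phi_t$ is thus at most $2M/N^2$ there.
  Beyond the last node it is at most $M/N^2$. Interpolation is
  monotone and commutes with adding constants, so applying it in all
  coordinates raises $\phi_t$ by at most $\nu=2dM/N^2$.

  Let $\bar\phi_t$ be the largest convex function that is
  $L'$-Lipschitz for $\|\cdot\|_1$ and at most $\phi_t$ on the product
  grid. Its epigraph is the convex hull of the lifted grid points plus
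  the epigraph of $L'\|\cdot\|_1$. So $\bar\phi_t$ is polyhedral with
  at most $(2N)^d$ vertices. It lies above $\phi_t$ and below the
  coordinatewise interpolant, whence
  $\phi_t\le\bar\phi_t\le\phi_t+\nu$. The sequence
  $v_t=\bar\phi_t+(T-t)\nu$ is therefore admissible, and
  \[
    v_0(z_0)\le u_d+C\delta+2dM(T+1)/N^2 .
  \]
  Take $N=\lfloor m_T^{1/d}/2\rfloor$, let $T\to\infty$, and then let
  $\delta\to0$.
\end{proof}

\section{Demonstration}\label{secDemo}

\subsection{The norm of a Brownian motion}

Take one action, $f(w,z)=z+\sqrt\Delta\,w$, $g(z)=|z|$, $\kappa=0$ and
$z_0=0$. Every rank $k$ control has $\EE|X_\tau|^2\le k$, so
$u_k\le\sqrt k$. For $k<d$, use on each interval $[i/N,(i+1)/N)$ a
projection with $QX_{i/N}=0$. Each increment is then orthogonal to the
current position, and $N|X_1|^2$ is chi-squared with $kN$ degrees of
freedom. Letting $N\to\infty$ gives $u_k=\sqrt k$.

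The true value $u_d=\EE|W|$ is the mean $\mu_d$ of the chi
distribution. The identity $\mu_d\mu_{d+1}=d$ and the bound
$\mu_{d+1}\le\sqrt{d+1}$ show that $u_d>\sqrt{d-1}$. All $d+1$ levels
are therefore distinct. For non-integer $2\gamma>0$, Theorems
\ref{thmMain} and \ref{thmUpper} give the following limits with
$m=\lceil T^\gamma\rceil$.

\begin{center}
  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{l|cc}
    & $2\gamma<d$ & $2\gamma>d$\\ \hline
    Best lower bound & $\sqrt{\lfloor2\gamma\rfloor}$ & $\EE|W|$\\
    Best upper bound & $+\infty$ & $\EE|W|$
  \end{tabular}
\end{center}

For $d=3$, the lower bound passes through the values $0$, $1$,
$\sqrt2$ and $\sqrt{8/\pi}$, with jumps at $\gamma=1/2$, $1$ and
$3/2$.

\subsection{Bermudan put option}

The put in \cite{yee} has $d=1$, $b(z)=\kappa z$, constant positive
volatility and $g(z)=(K-z)^+$. Without noise, the discounted payoff
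$(Ke^{-\kappa s}-z_0)^+$ is largest at $s=0$. So $u_0=(K-z_0)^+$,
while $u_1$ is the American price. With $o(\sqrt T)$ tangents, no
placement of the grids captures any of the time value in the limit.
At the money, Theorem \ref{thmCeiling} reads
\[
  \Vlow(m,T)\le C(m/\sqrt T)^{1/6}.
\]
Order $\sqrt T$ tangents are necessary and sufficient to certify any
fixed level strictly between zero and the American price.

\subsection{Call on the maximum of $d$ assets}

Take $b(z)=\kappa z$ and $\sigma(z)=\operatorname{diag}(z)\Sigma$ with
$\Sigma$ invertible. Let $z_0$ have positive coordinates and let
$g(z)=(\max_iz_i-K)^+$ with $K>0$. Then $u_{d-1}<u_d$, for the
following reason.

Under every control, $X$ stays in the open orthant and
$e^{-\kappa s}g(X_s)$ is a submartingale, so $\tau=1$ is optimal. Let
$V(s,z)$ be the European price discounted to time zero. It is smooth
on the orthant for $s<1$, and $V(0,z_0)=u_d$. For $q\ne0$, the number
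$q^\top D^2V(s,z)q$ is the integral of
$\tilde q^\top D^2g(dy)\tilde q$ against a positive multiple of a
lognormal density, where $\tilde q_i=q_iy_i/z_i$. The matrix measure
$D^2g$ is positive semidefinite. On the face
$\{y_i=K,\ 0<y_j<K\text{ for }j\ne i\}$ it equals $e_ie_i^\top$ times
surface measure. Choosing $i$ with $q_i\ne0$ shows that $D^2V$ is
positive definite.

Under a control of rank $d-1$, It\^o's formula and the Black--Scholes
equation give $V(s,X_s)$ the drift
$-\frac12\tr[(I-Q_s)\sigma^\top D^2V\sigma]\le0$. This drift is below
$-c$ until time $1/2$ or until $X$ leaves a small ball about $z_0$,
whichever comes first. The mean of that time is bounded away from zero
uniformly in the control, because the coefficients are bounded on the
ball. Hence $u_{d-1}<V(0,z_0)=u_d$.

By Theorem \ref{thmMain}(ii), order $T^{d/2}$ tangents per date are
necessary and sufficient to bound this price from below to any fixed
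positive accuracy smaller than $u_d-u_{d-1}$.

\section{Conclusion}\label{secConc}

For convex Lipschitz payoffs and affine diffusion dynamics, this paper
has identified the limit of the best piecewise linear lower bound at
every polynomial size other than the critical sizes $T^{k/2}$. The
tangent scheme with local averages attains that limit on suitable
grids, so no other choice of affine functions does asymptotically
better. Whenever $u_{d-1}<u_d$, convergence to the true value requires
at least order $T^{d/2}$ pieces per date.

The results concern recursions that store a maximum of affine
functions at every date and satisfy the one-step Bellman inequality.
They do not restrict methods that skip dates or estimate the value by
simulation. The grids in Section \ref{secConv} are derived from a
nearly optimal strategy of reduced rank, and no efficient way of
finding them is claimed. The exponent in Theorem \ref{thmCeiling} is
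not claimed to be optimal. Finally, for $m\sim\Lambda T^{k/2}$ with
$1\le k\le d$, Theorems \ref{thmCeiling} and \ref{thmReach} place all
limit points in $[u_{k-1},u_k]$ and show that they approach the two
ends as $\Lambda\to0$ and $\Lambda\to\infty$. The shape of this
transition is not determined here.

\end{document}
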